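\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\nov}{n_{\mathrm{over}}}
\newcommand{\Rin}{R_{\mathrm{in}}}
\newcommand{\Rnew}{R_{\mathrm{new}}}
\newcommand{\He}{\mathrm{He}}

\title{Task Diversity Forces In-Context Generalization:\\ A Transfer Inequality for All Low-Degree Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
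\maketitle

\begin{abstract}
Models trained for in-context learning (ICL) on finitely many task families often do well on new families, although the best predictor for their training distribution is specialized. Existing explanations either restrict the architecture or apply only until the data identify the families. We prove that generalization lasts much longer for every learner that has low degree in its training set, however it processes the test prompt. Our main theorem applies to any prior over task families whose likelihood ratios have controlled moments of some order $p\in(1,2]$. With $K$ families and up to roughly $K^p$ training prompts, the risk on a new family is at most $1+o(1)$ times the in-distribution risk. For random rank-$r$ task subspaces that share $\nov$ directions inside a $q$-dimensional span, this gives the exact exponent $\gamma=\min\{2,(q-\nov)/(q-r)\}$, although $3Kr$ prompts already determine all the subspaces. If the $k$-th subspace has frequency of order $k^{-1-a}$, the risk of low-degree learners decays in the number of prompts with exponent at most $a/(\gamma+a)$, in place of the classical $a/(1+a)$. A polynomial-time learner attains the smaller exponent.
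\end{abstract}

\section{Introduction}

A transformer trained on prompts from many tasks can solve a new task from examples in its context~\cite{garg}. When the training tasks are diverse enough, this ability extends to tasks that have probability zero under the training distribution~\cite{raventos,goddard}. The training objective does not ask for such out-of-distribution (OOD) generalization. Its minimizer uses the particular task families seen in training, and longer training can replace the general solution by a specialized one~\cite{singh,cagnetta}.

Kwon et al.~\cite{kwon} gave a tractable model of this phenomenon. Each task family is a Gaussian on a subspace, and the subspaces share a common part. They proved that optimal single-layer linear attention generalizes to the span of the training subspaces, and observed the same behavior in GPT-2. However, their optimal weights depend on the task distribution only through its covariance. Their model therefore cannot tell a union of subspaces from its span, and the result leaves open what diversity does to a learner that could represent the specialized predictor.

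Two recent works address such learners. Turnbull and Simon~\cite{turnbull} use an approximate eigendecomposition to show that rotation-invariant kernel machines pass through the general solution before they memorize. Cagnetta and Christensen~\cite{cagnetta} give an explanation that does not depend on the architecture: specialization must wait until the data identify the families. In their topic model, this takes a number of prompts that is linear in the number of families.

We prove that there is a second, much longer delay. A prompt does not say which family it came from, so a learner has to combine many prompts at once to exploit a rare family. We measure this ability by the \emph{degree} of the learner in its training set, a standard proxy for computational cost~\cite{hopkins,kunisky,schramm}. The dependence on the test prompt is unrestricted.

\begin{tcolorbox}[title=Summary of Contributions:]
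\begin{itemize}
\item \textbf{Task Diversity Forces Generalization (Section~\ref{sec:general}).} Under a moment condition on a single task family, every low-degree learner does almost as well on a new family as on the training families. The bound is multiplicative and non-asymptotic. It holds task by task and needs no assumption on how well the learner fits.
\item \textbf{The Threshold Is Sharp for Subspaces (Section~\ref{sec:sub}).} With $K$ random task subspaces, generalization to the span is forced up to $K^{\gamma-o(1)}$ prompts. Beyond $K^{\gamma+o(1)}$ prompts it can fail at degree one. A quasi-polynomial search specializes with only $O(Kr)$ prompts.
\item \textbf{Limited Degree Changes the Scaling Law (Section~\ref{sec:scaling}).} With power-law task frequencies, low-degree learners have a strictly smaller data scaling exponent than unrestricted learners. We match this exponent in polynomial time.
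\end{itemize}
\end{tcolorbox}

The closest technical results are low-degree lower bounds for recovering a planted coloring~\cite{kothari} and for clustering Gaussian mixtures~\cite{even,cv1,cv2}. A barrier at $K^2$ samples already appears in that literature. Those results bound the error in estimating cluster membership in specific models, using cumulants~\cite{schramm} or nearly orthogonal polynomial bases. We compare the second moments of \emph{every} low-degree function under two dependent laws, for a general prior, by an induction on the degree. Kalavasis et al.~\cite{kalavasis} prove transfer inequalities for predictors of low degree in the test input, which is a different restriction.

Our theorems are unconditional for the stated classes of learners. They do not cover a nonlinear transformer trained end to end for many steps. Reading them as limits on all efficient training relies on the low-degree heuristic, which has exceptions~\cite{jia}.

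\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and $\bP_W$ for the orthogonal projection onto $W$. The letters $c,C$ denote positive constants that may depend on fixed parameters, and $\asymp$ means equality up to such constants. Running times count operations on real numbers.

\section{Background and Problem Setup}

\subsection{Task Families}

A \emph{task family} is a probability measure $\theta$ on a standard Borel space $\cX$. We draw $K$ families $\theta_1,\dots,\theta_K$ independently from a prior $\Pi$, and put $\mu=\E\theta_1$. For each $i\in[N]$ we draw an index $k_i$ uniformly from $[K]$, and then $u_i\sim\theta_{k_i}$. The $i$-th training prompt is a function of $u_i$ and of independent \emph{auxiliary randomness}, such as inputs and label noise. The indices are not observed.

The test prompt and its target $y$ are generated in the same way from a point $u_0$. A learner outputs a prediction $F$, and we consider two versions of the risk $\E(y-F)^2$:
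\begin{itemize}
\item $\Rin$, where $u_0$ comes from a uniformly chosen training family;
\item $\Rnew$, where $u_0$ comes from a fresh family drawn from $\Pi$.
\end{itemize}
Both risks average over the families and the training set. In both cases $u_0$ has marginal law $\mu$. In the second case it is independent of the training set.

\subsection{Low-Degree Learners}

\begin{tcolorbox}
\begin{definition}[Degree]
A function on $\cX^N$ has \emph{degree at most $D$} if it is a sum of bounded measurable functions, each depending on at most $D$ arguments. A learner has degree at most $D$ if its prediction is such a function of $(u_1,\dots,u_N)$ whenever the test prompt, the auxiliary randomness and the learner's own randomness are fixed.
\end{definition}
\end{tcolorbox}

This is the coordinate degree of~\cite{hopkins,kunisky}. Up to the boundedness condition, it includes any sum of terms that each read the test prompt and $D$ training prompts. The terms may be arbitrarily hard to compute, and may read the $u_i$ directly. One example is $D$ steps of gradient descent on the squared loss, with any batches and step sizes fixed in advance, for a model that is linear in its parameters. This covers the linearization of a transformer of any depth and width.

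\subsection{Linear Regression on Overlapping Subspaces}\label{sec:model}

We use the task distributions of~\cite{kwon}. Fix subspaces $\cU_{\mathrm{over}}\subset\cU\subset\mathbb R^d$ of dimensions $\nov$ and $q$, and a rank $r$ with $\nov<r<q$. Put
\[
\nu=q-\nov,\qquad s=r-\nov,
\]
and identify $\cU\cap\cU_{\mathrm{over}}^\perp$ with $\mathbb R^\nu$. Family $k$ has task vectors
\[
\bw\sim\mathcal N(\mathbf 0,\ \bP_{\cU_{\mathrm{over}}}+\bP_{\cV_k}+\epsilon\mathbf I_d),
\]
where $\cV_k\subset\mathbb R^\nu$ has dimension $s$ and $\epsilon\ge0$. Examples satisfy $y=\bw^\top\bx+\xi$, with $\bx\sim\mathcal N(\mathbf0,\mathbf I_d)$ and $\xi\sim\mathcal N(0,\sigma^2)$. Training prompts have $n$ examples and test prompts have $m$.

Kwon et al.\ take the $\cV_k$ mutually orthogonal, which limits $K$ to $\nu/s$. To allow more diversity we draw them independently and uniformly, as in the random model of subspace clustering~\cite{soltan}. The $\cV_k$-term of a task vector is $\rho u$, where $\rho^2\sim\chi_s^2$ and $u$ is uniform on the unit sphere of $\cV_k$. We take $\cX=\mathbb S^{\nu-1}$ and treat everything except $u$ as auxiliary. Then $\Rnew$ is the risk on a fresh task subspace inside the span $\cU$.

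\section{Task Diversity Forces Generalization}\label{sec:general}

\subsection{Main Result: The Transfer Inequality}

Let $\Pi_u$ be the posterior law of a family given one draw $u$ from it. Let $P_u^j=\int\theta^{\otimes j}\,d\Pi_u(\theta)$ be the law of $j$ further draws from that family. We assume that the likelihood ratios
\[
L_j(u;\cdot)=dP_u^j/d\mu^{j},\qquad 1\le j\le D,
\]
exist. They describe one family and involve neither $K$ nor $N$. The set $\Omega$ below lets us discard atypical points; for subspaces it will be all of $\cX$.

\begin{tcolorbox}
\begin{theorem}[Transfer inequality]\label{thm:main}
Let $p\in(1,2]$, $\delta\in(0,1/24]$, $M,D\ge1$ and $\mu(\Omega)\ge3/4$. Suppose that for all $u\in\Omega$ and $j\in[D]$,
\[
P^1_u(\Omega^c)\le\frac{\delta^2K}{4N},\qquad \int_{\Omega^j}L_j(u;\cdot)^p\,d\mu^j\le M^j .
\]
Suppose also that
\[
K\ge\frac{16D}{\delta^2},\qquad N\le\frac{\delta^3K^p}{512\,DM}.
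\]
Then every $G$ of degree at most $D$ and every $u\in\Omega$ satisfy
\begin{equation}\label{eq:main}
\E_{\mathrm{in}}\bigl[G(u_1,\dots,u_N)^2\mid u_0=u\bigr]\ \ge\ (1-12\delta)\,\E\bigl[G(u_1,\dots,u_N)^2\bigr].
\end{equation}
In particular, if $\Omega=\cX$, every learner of degree at most $D$ has $\Rnew\le\Rin/(1-12\delta)$.
\end{theorem}
\end{tcolorbox}

Take $G$ to be the prediction error on a given test prompt. Then~\eqref{eq:main} says that having trained on the family of this prompt saves at most a fraction $12\delta$ of the squared error. This holds although the learner saw about $N/K$ prompts from that family, which may be far more than are needed to identify it.

\subsection{Proof Sketch: Induction on the Degree}

Conditioning on $u_0=u$ plants a family with law $\Pi_u$ on about $N/K$ random positions of the training set. We expand its effect on $G$ in finite differences of order $j\le D$. After truncating $L_j$ at $K^j$, the term of order $j$ should have relative size about $(NDM/K^p)^{j/2}$. Removing rare events in this way is the conditional second moment method, used for low-degree detection in, for example,~\cite{dhawan}.

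The difficulty is to bound the differences. The Hoeffding decomposition controls the effect of inserting points from the \emph{existing} families. We need the effect of inserting points from a \emph{new} family, and given the families these two laws can be mutually singular. Comparing the two insertions is itself an instance of~\eqref{eq:main}, applied to a difference of $G$. That difference has smaller degree, so the comparison follows by induction. Appendix~\ref{app:general} gives the proof.

\subsection{An Example: Topic Models}

In the model of~\cite{cagnetta}, a topic is a uniformly random distribution on $v$ tokens, and a document consists of $n$ independent tokens from one topic. Here $u_i$ is the document itself. Cagnetta and Christensen find that a Bayesian learner specializes at $N\asymp Kv/n$. For short documents, low-degree learners need quadratically many in $K$.

\begin{proposition}\label{prop:topic}
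Let $v\to\infty$, $N\le v^{O(1)}$, $1\le D\le\sqrt v/n$, $D=o(K)$ and $N=o(K^2/D)$. There is a set $\Omega$ of documents with $\mu(\Omega)\to1$ such that the following holds. For every learner of degree at most $D$ and every test document in $\Omega$, the expected squared error of the next-token probabilities under a new topic is at most $1+o(1)$ times its in-distribution value.
\end{proposition}

We do not claim that this bound is sharp. It is consistent with the main experiments of~\cite{cagnetta}, which have $n\gg\sqrt v$.

\section{The Threshold Is Sharp for Low-Dimensional Subspaces}\label{sec:sub}

From now on we use the model of Section~\ref{sec:model}, with
\[
q\to\infty,\qquad \nu\asymp q,\qquad s/\nu\to\alpha\in(0,1),\qquad \log K\asymp\log q .
\]
All statements hold for sufficiently large $q$. Define
\[
\gamma=\min\Bigl\{2,\frac1{1-\alpha}\Bigr\}=\lim\,\min\Bigl\{2,\frac{q-\nov}{q-r}\Bigr\}\in(1,2].
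\]

\subsection{Low-Degree Learners Must Generalize to the Span}

\begin{tcolorbox}
\begin{theorem}\label{thm:span}
For every $\eta>0$ there is $c>0$ with the following property. Let $N\le K^{\gamma-\eta}$, and let $n,m,\sigma,\epsilon$ be arbitrary. Suppose that the learner
\begin{enumerate}
\item[(a)] has degree at most $c\log K$, or
\item[(b)] is a polynomial of degree at most $c\log^2K/\log\log K$ in the training labels, with arbitrary dependence on the training inputs and the test prompt.
\end{enumerate}
Then $\Rnew\le(1+K^{-c})\Rin$.
\end{theorem}
\end{tcolorbox}

Part (b) goes beyond the logarithmic polynomial degree commonly used to model spectral methods. The exponent $1/(1-\alpha)$ is the order at which the moments of $L_j$ become infinite. At fixed $r$ and $q$, more overlap can only decrease $\gamma$. Overlap, which accelerates training in~\cite{kwon}, can thus shorten the period of forced generalization.

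Kwon et al.\ test on subspaces that interpolate between training subspaces. To cover this case, fix an integer $\ell$ and coefficients with $\sum_{k\le\ell}\beta_k^2=1$. Draw independent uniform unit vectors $v_k\in\cV_k$, and let $u_0$ be the direction of $\sum_{k\le\ell}\beta_kv_k$. Write $\E_{\mathrm{mix}}$ and $R_{\mathrm{mix}}$ for the resulting expectation and risk.

\begin{corollary}\label{cor:mix}
Under the assumptions of Theorem~\ref{thm:span}, with a possibly smaller $c$,
\[
|R_{\mathrm{mix}}-\Rnew|\le K^{-c}\bigl(\E_{\mathrm{mix}}(y-F)^4\bigr)^{1/2}
\]
whenever the right side is finite.
\end{corollary}

Theorem~\ref{thm:span} also identifies what a successful learner computes. Let $\nov=\sigma=\epsilon=0$ and $m\le q$, and let $F^\star$ be minimum-norm least squares on $\cU$. A task from a new family is rotation invariant in $\cU$. Hence $F^\star$ is the conditional mean of $y$, and its risk is $R^\star=(1-m/q)r$. It follows that
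\begin{equation}\label{eq:pyth}
0\le\E_{\mathrm{new}}(F-F^\star)^2=\Rnew-R^\star\le(1+K^{-c})\Rin-R^\star .
\end{equation}
No low-degree learner can appreciably beat $R^\star$ in distribution. Any that comes close to $R^\star$ must approximate least squares on new subspaces. This is the kind of non-Bayesian behavior observed in~\cite{raventos}.

\subsection{More Prompts or More Computation Allow Specialization}

Say that a learner \emph{specializes} if $\Rin=o(q)$ while $\Rnew\ge cq$. The learners below know $\cU$, $\cU_{\mathrm{over}}$ and the model parameters, as those in Theorem~\ref{thm:span} may.

\begin{tcolorbox}
\begin{theorem}\label{thm:spec}
Let $\sigma=\epsilon=0$, $n\ge q$, $N\le q^{O(1)}$ and $\eta>0$.
\begin{enumerate}
\item[(i)] If $N\ge3Ks$ and $m>r$, a learner running in time $N^{O(\log N)}$ specializes.
\item[(ii)] If in addition $N\ge K^{\gamma+\eta}$, a polynomial-time learner specializes.
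\item[(iii)] If $N\ge K^{\gamma+\eta}$ and $m\ge q$, a learner of degree one specializes.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

The learners in (i) and (ii) recover the subspaces and fit the test prompt within their union. They adapt familiar tools: tests of linear dependence~\cite{hardt}, thresholded inner products~\cite{heckel}, and projection onto the span of a few neighbors~\cite{park}. The learner in (iii) is built to fail on unfamiliar tasks. It shows that $\gamma$ cannot be increased in Theorem~\ref{thm:span}(a).

Thus, for $3Ks\le N\le K^{\gamma-\eta}$, the data determine every training subspace and yet every low-degree learner generalizes. This range is polynomially wide once $K$ is a large enough power of $q$.

\section{Limited Degree Changes the Scaling Law}\label{sec:scaling}

A common explanation of data scaling laws gives the $k$-th skill frequency $k^{-1-a}$ and assumes that a skill is learned once it has been seen often enough. The error then decays as $N^{-a/(1+a)}$~\cite{hutter,michaud}. We show that the exponent changes when the skills are unlabeled task subspaces.

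Fix $a>0$ and let $K=2^{I+1}-1$. In training and in $\Rin$, choose family $k$ with probability proportional to $2^{-(1+a)\lfloor\log_2k\rfloor}$, which is of order $k^{-1-a}$.

\begin{tcolorbox}
\begin{theorem}\label{thm:scale}
Let $\nov=\sigma=\epsilon=0$, $n\ge q$, and $r<m\le(1-c_0)q$ for a constant $c_0>0$. Suppose $q^{(\gamma+a)/(\gamma-1)}\le N\le K$. For every $\eta>0$ there is $c>0$ such that:
\begin{enumerate}
\item[(i)] Every learner of type (a) or (b) in Theorem~\ref{thm:span} has $\Rin/q\ge N^{-a/(\gamma+a)-\eta}$.
\item[(ii)] A polynomial-time learner has $\Rin/q\le N^{-a/(\gamma+a)+\eta}$.
\item[(iii)] A learner running in time $N^{O(\log N)}$ has $\Rin/q\le C(N/q)^{-a/(1+a)}$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

The families numbered $k$ to $2k$ receive about $Nk^{-a}$ prompts. By Theorem~\ref{thm:span}, a low-degree learner treats them as unseen until this number reaches about $k^\gamma$. It can therefore exploit only about $N^{1/(\gamma+a)}$ families, and the remaining ones have total frequency about $N^{-a/(\gamma+a)}$.

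\section{Conclusion}

We proved that task diversity forces OOD generalization for all learners of low degree in the training set, under a moment condition on one task family. For overlapping random subspaces, the condition gives the exact exponent of the number of prompts at which generalization can end. With power-law frequencies, it gives a slower scaling law than the statistical one. Two questions remain open: whether end-to-end training of a deep transformer obeys the same bound, and what the exact threshold is when training prompts are short or noisy.

\appendix

\section{Deferred Proofs from Section~\ref{sec:general}}\label{app:general}

\subsection{The Induction}

Let $\cF_e$ denote either the functions of degree at most $e$ or, when $\cX$ is a sphere, the polynomials of total degree at most $e$. The second class is contained in the first. Write $X^{B\leftarrow y}$ for $X$ with its entries in $B$ replaced by those of $y$. For $y\in\cX^T$ put
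\[
\Delta_{T,y}G(X)=\sum_{B\subseteq T}(-1)^{|T\setminus B|}\,G(X^{B\leftarrow y}).
\]
Terms of $G$ that omit a position of $T$ cancel in this sum. So for $G\in\cF_e$ the difference vanishes if $|T|>e$. Otherwise it belongs to $\cF_e$ as a function of $y$, and to $\cF_{e-|T|}$ as a function of $X_{T^c}$.

An \emph{environment} $\cE$ is a list of independent random probability measures on $\cX$, called \emph{slots}. A slot is \emph{generic} if its law is $\Pi$. To sample from $\cE$, draw the slots once, and then draw each point from an independently and uniformly chosen slot. Let $\|G\|_\cE$ be the $L^2$ norm of $G$ at such a sample. Let $\cE^u$ be obtained by giving one generic slot the law $\Pi_u$.

\begin{lemma}\label{lem:plant}
Let $\delta\le1/24$, $b=2N/(\delta K)$ and $\mu(\Omega)\ge3/4$. Suppose that for each $u\in\Omega$ and integer $l\le b$ there is an event $E_{u,l}\subseteq\cX^l$, jointly measurable in $u$, with $P_u^l(E_{u,l})\ge1-\delta$ and
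\begin{equation}\label{eq:hidden}
\bigl(\E_{Y\sim P_u^l}[H(Y_T)\mid E_{u,l}]\bigr)^2\le\Lambda^{|T|}\int_{\Omega^T}H^2\,d\mu^T
\end{equation}
for all $T\subseteq[l]$ with $1\le|T|\le D$ and all $H\in\cF_D$ on $\cX^T$. Suppose $K\ge16D/\delta^2$ and $128ND\Lambda\le\delta^3K^2$.

Let $e\le D$, and let $\cE$ have at most $K$ slots, at least $K/2+3e+1$ of them generic. Then for all $u\in\Omega$ and all $G\in\cF_e$ with at most $N$ arguments,
\[
\|G\|_{\cE^u}^2\ge(1-12\delta)\|G\|_\cE^2 .
\]
\end{lemma}

\begin{proof}
We induct on $e$. The case $e=0$ is trivial. Let $\cE^-$ be $\cE$ with the chosen slot deleted, let $X$ be a sample from $\cE^-$, and write $\|G\|_-=\|G\|_{\cE^-}$.

\emph{Step 1: Differences at new points.} Put $I_T=\int_{\Omega^T}\E(\Delta_{T,y}G(X))^2\,d\mu^T(y)$. We claim that
\begin{equation}\label{eq:bern}
\sum_{|T|=j}I_T\le(8D)^j\|G\|_-^2\qquad(1\le j\le e).
\end{equation}
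Let $X'$ be a second sample from the same realized slots. Given the slots, all entries of $X$ and $X'$ are i.i.d. Let $G=\sum_{|A|\le e}G_A$ be the corresponding Hoeffding decomposition, so $G_A$ depends only on the positions in $A$ and has mean zero in each. Then
\[
\Delta_{T,X'_T}G(X)=\sum_{A\supseteq T}\sum_{B\subseteq T}\pm\, G_A(X^{B\leftarrow X'}).
\]
Distinct terms involve distinct sets of variables, so they are orthogonal. Summing over $T$ and averaging over the slots gives
\begin{equation}\label{eq:hoeff}
\sum_{|T|=j}\E(\Delta_{T,X'_T}G(X))^2\le2^j\binom ej\|G\|_-^2 .
\end{equation}

Fix $T$, and condition on the values and slot indices of $X_T$. The slots remain independent. They form an environment $\cE'$ with at least $K/2+3e-j$ generic slots not used by $X_T$, and $X_{T^c}$ is a sample from $\cE'$. With probability at least $2^{-j}$, the points of $X'_T$ come from $j$ distinct such slots. Given any such choice of slots, $X'_T$ has law $\mu^T$. Conditioning further on $X'_T=y$ changes the laws of these slots to $\Pi_{y_i}$, $i\in T$.

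For $y\in\Omega^T$, apply the induction hypothesis $j$ times to the function $X_{T^c}\mapsto\Delta_{T,y}G(X)$, which lies in $\cF_{e-j}$. This is allowed because, before each application, the number of generic slots is at least
\[
K/2+3e-2j+1\ge K/2+3(e-j)+1 .
\]
Since $1-12\delta\ge1/2$, the conditional second moment given $X'_T=y$ is at least $2^{-j}$ times the second moment under $\cE'$. Integrating gives $\E(\Delta_{T,X'_T}G(X))^2\ge4^{-j}I_T$. With~\eqref{eq:hoeff}, this proves~\eqref{eq:bern}.

\emph{Step 2: Planting one family.} Let $k\ge K/2$ be the number of slots of $\cE$. Let $S$ contain each position independently with probability $1/k$, independently of $X$. Given $S$, draw $Y\sim P_u^{|S|}$. Then $X^{S\leftarrow Y}$ is a sample from $\cE^u$. Put $\chi=\one\{|S|\le b\}$, so that $\E\chi\ge1-\delta$ by Markov's inequality. On $\{\chi=1\}$ define
\[
A_u=\E\bigl[G(X^{S\leftarrow Y})\mid X,\ S,\ Y\in E_{u,|S|}\bigr].
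\]
Inclusion--exclusion gives $G(X^{S\leftarrow Y})-G(X)=\sum_{\emptyset\ne T\subseteq S}\Delta_{T,Y_T}G(X)$. There are at most $b^j$ terms with $|T|=j$, and $\Pr(T\subseteq S)\le(2/K)^j$. By Cauchy--Schwarz, \eqref{eq:hidden} and~\eqref{eq:bern}, their contribution to $\chi(A_u-G(X))$ has squared $L^2$ norm at most
\[
(2b\Lambda/K)^j\sum_{|T|=j}I_T\le(16b\Lambda D/K)^j\|G\|_-^2\le(\delta/2)^{2j}\|G\|_-^2 .
\]
Summing the norms over $j$ yields
\begin{equation}\label{eq:close}
\|\chi(A_u-G(X))\|_2\le\delta\|G\|_- .
\end{equation}
Restrict to $\{\chi=1,\ Y\in E_{u,|S|}\}$ and apply Jensen's inequality. As $\chi$ is independent of $X$, we obtain
\begin{equation}\label{eq:lower}
\|G\|_{\cE^u}\ge(1-\delta)\|\chi A_u\|_2\ge(1-\delta)(1-2\delta)\|G\|_- .
\end{equation}

\emph{Step 3: Restoring the generic slot.} Now draw $Y$ from a generic slot, so that $\widetilde X=X^{S\leftarrow Y}$ is a sample from $\cE$. Put $\overline G=\E[G(\widetilde X)\mid X,S]$.

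Given all slot indices of $\widetilde X$, the blocks of points from different slots are independent, and $G$ has degree at most $D$ in these blocks. By the Hoeffding decomposition, the expected conditional variances of $G$ in the individual blocks sum to at most $D\|G\|_\cE^2$. There are at least $K/2$ generic slots, and they play symmetric roles. Hence
\[
\|G(\widetilde X)-\overline G\|_2^2\le(2D/K)\|G\|_\cE^2 .
\]
At most $N/b=\delta K/2$ slots receive more than $b$ points. The same symmetry gives $\E[(1-\chi)G(\widetilde X)^2]\le\delta\|G\|_\cE^2$.

Let $A$ be the average of $A_u$ over $u\sim\mu(\cdot\mid\Omega)$. The law of $Y$ given $S$ is $\int P_u^{|S|}d\mu(u)$. So $A$ integrates $G(X^{S\leftarrow y})$ against a probability measure whose density with respect to this law is at most $\frac43(1-\delta)^{-1}\le2$. By Jensen's inequality,
\[
\|\chi(A-\overline G)\|_2\le\sqrt2\,\|G(\widetilde X)-\overline G\|_2 .
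\]
Also $\|\chi A\|_2\le(1+\delta)\|G\|_-$ by~\eqref{eq:close}. Since $(1+\sqrt2)\sqrt{2D/K}\le\delta$, the triangle inequality gives
\[
(1-\delta)\|G\|_\cE\le\|\chi G(\widetilde X)\|_2\le\delta\|G\|_\cE+(1+\delta)\|G\|_- .
\]
Combining this with~\eqref{eq:lower},
\[
\|G\|_{\cE^u}\ge\frac{(1-\delta)(1-2\delta)^2}{1+\delta}\|G\|_\cE\ge(1-6\delta)\|G\|_\cE .
\]
Squaring completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $E_{u,l}$ be the event that all $Y_i$ lie in $\Omega$ and that $L_{|T|}(u;Y_T)\le K^{|T|}$ whenever $1\le|T|\le D$. By a union bound and Markov's inequality, its complement has probability at most
\[
b\,\frac{\delta^2K}{4N}+\sum_{j\ge1}\bigl(bMK^{1-p}\bigr)^j\le\frac\delta2+\sum_{j\ge1}\Bigl(\frac{\delta^2}{256}\Bigr)^j\le\delta .
\]
For $|T|=j$, the density of $Y_T$ given this event is supported in $\Omega^T$ and is at most $2L_j\one\{L_j\le K^j\}$. Its squared $L^2(\mu^T)$ norm is at most $4K^{(2-p)j}M^j$. By Cauchy--Schwarz, \eqref{eq:hidden} holds with $\Lambda=4MK^{2-p}$. The assumed bound on $N$ is then exactly $128ND\Lambda\le\delta^3K^2$.

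Apply Lemma~\ref{lem:plant} to the environment $\cE$ with $K$ generic slots, noting that $K\ge K/2+3D+1$. Given an in-distribution test point $u_0=u$, the training points are a sample from $\cE^u$. This proves~\eqref{eq:main}. For the last assertion, fix $u_0$ and all auxiliary and internal randomness, take $G=y-F$, and integrate. \qed

\subsection{Proof of Proposition~\ref{prop:topic}}

Say $N\le v^A$ for an integer $A\ge1$, and put $R=2A+4$. Let $\Omega$ contain the documents in which no token occurs more than $R$ times. Tokens from one topic follow a P\'olya urn: after $t$ tokens, of which $h_a$ equal $a$, the next is $a$ with probability $(1+h_a)/(v+t)$. Since $n\le\sqrt v$, a union bound shows that $\mu(\Omega^c)$ and all $P_u^1(\Omega^c)$ with $u\in\Omega$ are at most
\[
v\bigl((2R+1)n/v\bigr)^{R+1}=o(1/N).
\]

Factor $L_j$ over successive documents. Consider the $i$-th one, with tokens $a_1,\dots,a_n$. Let $h_a$ count token $a$ in $u$ and the preceding $i-1$ documents. If these lie in $\Omega$, then $h_a\le iR$ and $\sum_ah_a=in$. The urn formula bounds the $i$-th factor by $\prod_t(1+h_{a_t})$.

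Under $\mu$, any token that keeps all counts in the current document at most $R$ has conditional probability at most $R/v$. The square of the $i$-th factor therefore has integral over $\Omega$ at most
\[
\Bigl(1+\frac Rv\sum_a(2h_a+h_a^2)\Bigr)^n\le\exp(3R^2i^2n^2/v)\le e^{3R^2}.
\]
Theorem~\ref{thm:main} now applies with $p=2$, $M=e^{3R^2}$ and $\delta\to0$ sufficiently slowly. Apply~\eqref{eq:main} to each coordinate of the prediction error and sum. \qed

\section{Deferred Proofs from Section~\ref{sec:sub}}

Here $\mu$ is uniform on $\mathbb S^{\nu-1}$, and $\Pi_u$ corresponds to a uniform $s$-dimensional subspace containing $u$.

\subsection{Two Estimates for a Single Subspace}

\begin{lemma}\label{lem:renyi}
The ratio $L_j$ exists for $j<s$. If $p>1$, $t=\nu-p(\nu-s)$ and $j+1\le t/2$, then
\[
\int L_j(u;\cdot)^p\,d\mu^j\le(2s/t)^{j(j+1)/4}.
\]
\end{lemma}

\begin{proof}
Reveal $Y_1,\dots,Y_j$ in order. Let $W=\mathrm{span}(u,Y_1,\dots,Y_{i-1})$ and $B_i=\mathrm{dist}(Y_i,W)^2$. Under $P_u^j$, the hidden subspace is conditionally uniform among those containing $W$. So $B_i$ has conditional law $\mathrm{Beta}(\frac{s-i}2,\frac i2)$, whereas under $\mu^j$ it has law $\mathrm{Beta}(\frac{\nu-i}2,\frac i2)$. In both cases, given $B_i$, the directions of $Y_i$ in $W$ and $W^\perp$ are independent and uniform.

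Write $\mathsf B_z$ for the beta function at $(\frac{z-i}2,\frac i2)$. The $i$-th factor of $L_j$ is then $B_i^{-(\nu-s)/2}\mathsf B_\nu/\mathsf B_s$. Its conditional $p$-th moment under $\mu$ is
\[
\mathsf B_t\mathsf B_\nu^{p-1}/\mathsf B_s^p\le\mathsf B_t/\mathsf B_s ,
\]
since $\mathsf B_z$ decreases in $z$. Using $\log(z-\frac12)\le(\log\Gamma)'(z)\le\log z$,
\[
\log\frac{\mathsf B_t}{\mathsf B_s}=\log\frac{\Gamma(\frac s2)}{\Gamma(\frac{s-i}2)}-\log\frac{\Gamma(\frac t2)}{\Gamma(\frac{t-i}2)}\le\frac i2\log\frac s{t-i-1}\le\frac i2\log\frac{2s}t .
\]
Sum over $i\le j$.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $1\le j\le D\le\nu^{1/5}$. Let $H$ be a polynomial of degree at most $D$ on $(\mathbb S^{\nu-1})^j$ that is invariant under the orthogonal maps fixing $u$. Then
\[
\int|H|\,dP_u^j\le(CD)^{3D}\|H\|_{L^2(\mu^j)} .
\]
\end{lemma}

\begin{proof}
Let $\mathbf Q$ be the Gram matrix of $u,Y_1,\dots,Y_j$, and let $z=(\sqrt\nu\,Q_{ab})_{a<b}$. This vector has at most $j^2$ entries. By the first fundamental theorem for the orthogonal group, $H=h(z)$ for a polynomial $h$ of degree at most $D$. Under $\mu^j$, the matrix $\mathbf Q$ has the log-concave density proportional to $(\det\mathbf Q)^\lambda$, where $\lambda=(\nu-j-2)/2$. Norms below refer to this law.

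We first bound $g=\partial h/\partial z_{ab}$. Fix the other entries of $\mathbf Q$. The Schur complement on rows $a,b$ has diagonal entries $d_a^2,d_b^2$ and off-diagonal entry $d_ad_b\tau$, where $\tau$ has density proportional to $(1-\tau^2)^\lambda$. Expansion in Gegenbauer polynomials gives
\[
\E[(1-\tau^2)f'(\tau)^2]\le D(D+2\lambda+1)\E f^2\le2D\nu\,\E f^2\qquad(\deg f\le D).
\]
Thus $\E[\omega g^2]\le2D\|h\|_2^2$, where $\omega=d_a^2d_b^2(1-\tau^2)\ge\lambda_{\min}(\mathbf Q)^2$.

If all off-diagonal entries of $\mathbf Q$ are at most $1/(2j)$ in absolute value, then $\omega\ge1/4$. This fails with probability at most $2j^2e^{-\nu/(8j^2)}\le e^{-\sqrt\nu}$. A polynomial of degree at most $D$ under a log-concave law satisfies $\|g\|_4\le C^D\|g\|_2$~\cite{carbery}. By Cauchy--Schwarz, the event $\{\omega<1/4\}$ therefore carries at most half of $\E g^2$. It follows that $\|g\|_2\le4\sqrt D\|h\|_2$. By iteration, every derivative of order $k$ has norm at most $(4\sqrt D)^k\|h\|_2$.

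Let $z'$ be independent of $z$, with the law induced by $P_u^j$. Since $s\asymp\nu$, each entry of $z'-z$ has $L^{2D}$ norm at most $C\sqrt D$. Expand $h(z')$ in its Taylor series at $z$ and apply H\"older's inequality:
\[
\E|h(z')|\le\sum_{k=0}^D\frac{(j^2\cdot4\sqrt D\cdot C\sqrt D)^k}{k!}\,\|h\|_2\le(C'D)^{3D}\|h\|_2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:span}}

We may assume $\eta<\gamma-1$. Set
\[
p=\gamma-\eta/2,\qquad \delta=K^{-\eta/8},\qquad M=K^{\eta/16}.
\]
In Lemma~\ref{lem:renyi}, $t/\nu\to1-p(1-\alpha)>0$. So there is $c_1>0$ such that $\int L_j^p\,d\mu^j\le M^j$ for all $j\le c_1\log K$. For any $D\le\log^2K$ we have $K\ge16D/\delta^2$ and
\[
512\,DMN\le512\,DK^{\gamma-15\eta/16}\le K^{\gamma-7\eta/8}=\delta^3K^p .
\]
Theorem~\ref{thm:main} gives (a).

For (b), the training labels are affine in the $u_i$ once the auxiliary randomness is fixed. We may therefore use Lemma~\ref{lem:plant} for polynomials, with $\Lambda=4MK^{2-p}$. Define $E_{u,l}$ as in Appendix~\ref{app:main}, but only with sets of size at most $c_1\log K$. The argument there gives its probability, and gives~\eqref{eq:hidden} for those sets.

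Now let $c_1\log K<|T|\le D$. The law $P_u^l$ and the event $E_{u,l}$ are invariant under the orthogonal maps fixing $u$. Averaging $H$ over these maps preserves the left side of~\eqref{eq:hidden} and does not increase $\|H\|_2$. By Lemma~\ref{lem:poly}, the left side is at most $4(CD)^{6D}\|H\|_2^2$. For $D\le c\log^2K/\log\log K$ and small $c$,
\[
4(CD)^{6D}\le4\exp\bigl(\tfrac{\eta c_1}{16}\log^2K\bigr)\le\Lambda^{|T|}.
\]
So Lemma~\ref{lem:plant} applies, and (b) follows as in Appendix~\ref{app:main}. \qed

\subsection{Proof of Corollary~\ref{cor:mix}}

Fix $v_1,\dots,v_\ell$ and all auxiliary and internal randomness. After halving $c$, the squared error $f$ lies in the class $\cF_D$ used above. Let $P$ be the conditional law of the training points, and $Q$ their unconditional law. Under $P$, the first $\ell$ slots have laws $\Pi_{v_k}$. With $\zeta=12\ell\delta$, applying Lemma~\ref{lem:plant} $\ell$ times gives, for every real $\lambda$,
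\[
\mathrm{Var}_Pf+\lambda^2=\E_P(f-\E_Pf+\lambda)^2\ge(1-\zeta)(\E_Qf-\E_Pf+\lambda)^2 .
\]
Taking $\lambda=(1-\zeta)(\E_Qf-\E_Pf)/\zeta$ yields
\[
(\E_Qf-\E_Pf)^2\le\frac\zeta{1-\zeta}\mathrm{Var}_Pf .
\]
The $v_k$ are marginally independent and uniform, so $u_0$ is uniform. Hence $\E_Qf$ averages to $\Rnew$, while $\E_Pf$ averages to $R_{\mathrm{mix}}$. Cauchy--Schwarz finishes the proof. \qed

\subsection{Recovering the Subspaces}

If $\sigma=\epsilon=0$ and $n\ge q$, each prompt reveals its task vector. The learner then knows $u_i$ and $g_i=\rho_iu_i\sim\mathcal N(\mathbf0,\bP_{\cV_{k_i}})$.

We use two standard facts about a uniform point $v\in\mathbb S^{k-1}$. For a $b$-dimensional subspace $W$ and $\lambda\in(0,1)$,
\begin{equation}\label{eq:jl}
\Pr\bigl(\bigl|\tfrac kb\|\bP_Wv\|^2-1\bigr|>\lambda\bigr)\le2e^{-cb\lambda^2}
\end{equation}
by~\cite{dasgupta}; the same holds for fixed $v$ and uniform $W$. Also $\Pr(v_1>\tau)\le e^{-k\tau^2/2}$, and this exponent is correct up to a factor $1+o(1)$ when $k\tau^2\asymp\log k$.

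\begin{lemma}\label{lem:recover}
Let the indices have arbitrary fixed probabilities $\pi_k$. Let $K\le\nu^{O(1)}$ and $\log N\asymp\log\nu$, and fix $A,\eta>0$. There are two algorithms that almost surely output only true subspaces $\cV_k$, and that have the following guarantees with probability at least $1-\nu^{-A}$.
\begin{enumerate}
\item[(i)] The first runs in time $N^{O(\log N)}$ and finds every $\cV_k$ with $N\pi_k\ge3s$.
\item[(ii)] The second runs in polynomial time and finds every $\cV_k$ with $N\pi_k\ge3s$ and $\pi_k\ge N^{-1/\gamma+\eta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an event \emph{overwhelming} if its failure probability can be made smaller than any prescribed power of $1/\nu$ by choosing constants. We take union bounds over polynomially many such events.

Both algorithms propose sets of $s+1$ points and output the span of each linearly dependent proposal. If the points do not share an index, each index contributes at most $s$ of them. By Lemma~\ref{lem:renyi} their joint law then has a density, so they are almost surely linearly independent. If they share the index $k$, they are dependent and almost surely span $\cV_k$. It remains to propose $s+1$ points of index $k$ for each required $k$.

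\emph{Seeds.} Split the data in half and put $b=\lceil C\log\nu\rceil$. A \emph{seed} is a set of $b$ points from the first half, with span $W$. Its proposal consists of the $s+1$ points of the second half with the largest $\|\bP_Wu_i\|^2$.

Suppose the seed has index $k$ and is chosen using only the indices and the first-half points of index $k$. Given the seed and $\cV_k$, a second-half point is uniform in $\cV_k$ if it has index $k$, and uniform on $\mathbb S^{\nu-1}$ otherwise. By~\eqref{eq:jl}, the two kinds of scores are overwhelmingly $(1\pm\lambda)b/s$ and $(1\pm\lambda)b/\nu$. These ranges are disjoint for a small constant $\lambda$. Each half overwhelmingly contains at least $s+1$ points of index $k$, so the proposal succeeds. Trying all seeds proves (i).

\emph{Polynomial time when $\alpha<1/2$.} Call two first-half points neighbors if their inner product exceeds $\tau=\sqrt{2\log N/\nu}$. List the neighbors of each point by position, and use every run of $b$ consecutive neighbors as a seed.

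Consider the first point $u$ of index $k$. Another point of index $k$ is its neighbor with probability $N^{-\alpha+o(1)}$. Since $\pi_k\ge N^{\alpha-1+\eta}$, there are overwhelmingly at least $N^{\eta/2}$ such neighbors. By~\eqref{eq:jl}, overwhelmingly $\|\bP_{\cV_l}u\|^2\le(1+\nu^{-1/3})s/\nu$ for all $l\ne k$. Given $u$ and such subspaces, points of other indices are neighbors independently, each with probability at most $N^{-1+o(1)}$. Overwhelmingly there are at most $N^{\eta/4}$ of them.

So some run contains only points of index $k$. It is one of at most $N$ runs in the list of index-$k$ neighbors of $u$, and the seed argument applies to each of these.

\emph{Polynomial time when $\alpha\ge1/2$.} Let $\He_\ell$ be the monic Hermite polynomial of degree $\ell$, where $\ell$ is an even constant with $\nu^{-\ell/6}\le1/N$. Put
\[
\psi(u,g)=\He_\ell\bigl(\sqrt{\nu/s}\,\langle u,g\rangle\bigr),\qquad S_{ij}=\frac1{N-2}\sum_{h\ne i,j}\psi(u_i,g_h)\psi(u_j,g_h).
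\]
For each $i$, propose $u_i$ and the $s$ other points with the largest $S_{ij}$.

Condition on the subspaces and on $u_i,u_j$ with their indices. If $g_h$ has index $l$, the two arguments of $\He_\ell$ are centered and jointly Gaussian. Write their variances as $1+A_l$ and $1+B_l$, and their covariance as $C_l$. By the Hermite generating function, the summand has mean $(\ell!)^2$ times the coefficient of $x^\ell y^\ell$ in
\[
\exp(A_lx^2/2+B_ly^2/2+C_lxy).
\]
We have $A_{k_i}=B_{k_j}=\beta:=\nu/s-1$. By~\eqref{eq:jl}, polarization and the tail bound for $\langle u_i,u_j\rangle$, all other $A_l,B_l$ and all $C_l$ are overwhelmingly $O(\nu^{-1/3})$.

The coefficient is a combination of the monomials $(A_lB_l)^{(\ell-f)/2}C_l^f$ with $f$ even. Each is $O(\nu^{-\ell/6})$ unless $l=k_i=k_j$. So $S_{ij}$ has conditional mean
\[
\pi_{k_i}\bigl(((\ell-1)!!)^2\beta^\ell+o(1)\bigr)\one\{k_i=k_j\}+O(1/N).
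\]
The summands are conditionally i.i.d., with bounded moments of every fixed order. By the Marcinkiewicz--Zygmund and Markov inequalities, $S_{ij}$ is overwhelmingly within $N^{-1/2+\eta/2}$ of this mean. As $\pi_k\ge N^{-1/2+\eta}$, the proposal of a point of index $k$ succeeds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spec}}

\emph{Parts (i) and (ii).} Run the corresponding algorithm of Lemma~\ref{lem:recover}. Let $\widehat\bw$ minimize the squared error on the test prompt among vectors of norm at most $2\sqrt q$ that lie in $\cU_{\mathrm{over}}+\cV$ for some recovered $\cV$. Put $\widehat\bw=\mathbf0$ if nothing was recovered. The risk of the resulting linear predictor is $\E\|\widehat\bw-\bw\|^2$.

Since $m>r$, the test inputs almost surely act injectively on each space $\cU_{\mathrm{over}}+\cV_k+\mathbb R\bw$. Hence $\widehat\bw=\bw$ whenever the test family was recovered and $\|\bw\|\le2\sqrt q$. In all cases $\|\widehat\bw-\bw\|^2\le8q+2\|\bw\|^2$. The variable $\|\bw\|^2\sim\chi_r^2$ is independent of the test index and of the training set. Therefore
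\begin{equation}\label{eq:risk}
\Rin\le Cq\bigl(\Pr(\text{the test family is not recovered})+e^{-cq}\bigr).
\end{equation}
Lemma~\ref{lem:recover} with $\pi_k=1/K$ makes this $o(q)$. On a new family, \eqref{eq:jl} gives
\[
\Rnew\ge s\,\E\bigl[1-\max_k\|\bP_{\cV_k}u_0\|^2\bigr]=(1-\alpha-o(1))s .
\]

\emph{Part (iii).} The test prompt reveals $\bw=\bw_{\mathrm{over}}+\rho_0u_0$. We construct a statistic $\Psi$ of degree one that depends on the test prompt only through $u_0$. It tends to $1$ in $L^2$ in distribution, and to $0$ in $L^2$ on a new family. The estimate $\bw_{\mathrm{over}}+\Psi\rho_0u_0$ has risk $s\,\E(1-\Psi)^2$, so it specializes.

If $\alpha\ge1/2$, use the notation of the previous proof and let
\[
\Psi=\frac K{N(\ell-1)!!\,\beta^{\ell/2}}\sum_{i=1}^N\psi(u_0,g_i).
\]
Given $u_0$ and the subspaces, its variance is $O(K^2/N)=o(1)$. Its conditional mean is $\sum_k(A_k/\beta)^{\ell/2}$, where $A_k=(\nu/s)\|\bP_{\cV_k}u_0\|^2-1$. The test family, if present, contributes $1$. By~\eqref{eq:jl}, the other terms have total $L^2$ norm $O(K\nu^{-\ell/4})=o(1)$.

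If $\alpha<1/2$, let $p_s=N^{-\alpha+o(1)}$ and $p_\nu=N^{-1+o(1)}$ be the masses of the cap $\{v_1>\tau\}$ in $\mathbb S^{s-1}$ and $\mathbb S^{\nu-1}$. Put $\lambda=Np_s/K\ge N^c$ and
\[
\Psi=\lambda^{-1}\sum_{i=1}^N\one\{\langle u_0,u_i\rangle>\tau\}.
\]
The test family, if present, contributes a binomial count with mean $\lambda\to\infty$. Two points from distinct other families both fall in the cap with probability $p_\nu^2$. Two points from the same other family do so with probability at most $p_\nu p_s$, since no subspace gives the cap mass more than $p_s$. The count from other families thus has second moment at most
\[
Np_\nu+N^2p_\nu^2+N^2p_\nu p_s/K=N^{o(1)}(1+\lambda)=o(\lambda^2).
\]
This gives both limits. \qed

\section{Deferred Proofs from Section~\ref{sec:scaling}}

\subsection{Proof of Theorem~\ref{thm:scale}}

Call the families with $2^i\le k<2^{i+1}$ \emph{block $i$}. It has $K_i=2^i$ equally likely members. Its total probability is at most $K_i^{-a}$ and of that order. Let $\eta'>0$ be small in terms of $\eta$, $a$ and $\gamma-1$.

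\emph{Part (i).} Choose the least $i$ with $K_i\ge N^{1/(\gamma+a-\eta')}$. This block exists because $N\le K$, and $\log K_i\asymp\log K$. It receives on average at most $NK_i^{-a}\le K_i^{\gamma-\eta'}$ training prompts. With probability at least $1/2$, it receives at most $K_i^{\gamma-\eta'/2}$.

Condition on such a set of positions, on the points and auxiliary randomness of all other training prompts, and on the test family lying in block $i$. What remains is the uniform model with $K_i$ families, and fixing prompts does not increase the degree. By~\eqref{eq:pyth}, the conditional risk is at least $R^\star/2\ge cq$. Hence
\[
\Rin/q\ge cK_i^{-a}\ge c'N^{-a/(\gamma+a-\eta')},
\]
which proves (i).

\emph{Part (ii).} Process in increasing order the blocks with $K_i\le N^{1/(\gamma+a+\eta')}$. In round $i$, discard the points that lie in a retained subspace, and run the algorithm of Lemma~\ref{lem:recover}(ii) on the rest. Then retain, among all subspaces found so far, the $2^{i+1}-1$ that contain the most training points.

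The number $N_i$ of points in blocks $i,i+1,\dots$ is overwhelmingly of order $NK_i^{-a}$. Given their positions, these points follow the model of Lemma~\ref{lem:recover}, and each family of block $i$ has weight of order $1/K_i$. We have
\[
N_i\ge cK_i^{\gamma+\eta'},\qquad N_i/K_i\ge cN^{(\gamma-1+\eta')/(\gamma+a+\eta')}\gg q .
\]
So the lemma, applied to these points, overwhelmingly finds all of block $i$. The expected counts per family in successive blocks differ by a factor $2^{1+a}$. By Chernoff's bound, each family in blocks $0,\dots,i$ overwhelmingly has more points than any later family.

Take a union bound over the $O(\log N)$ rounds. By induction, the subspaces retained after round $i$ are exactly those of blocks $0,\dots,i$. The unprocessed blocks have total probability $O(N^{-a/(\gamma+a+\eta')})$. Inequality~\eqref{eq:risk} holds for any weights and proves (ii).

\emph{Part (iii).} Lemma~\ref{lem:recover}(i) finds every block with $K_i\le c(N/q)^{1/(1+a)}$. The remaining blocks have total probability $O((N/q)^{-a/(1+a)})$, and~\eqref{eq:risk} gives the claim. \qed

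\end{document}
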